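# A Short Proof of the Effective Dynamics for Ising Models with General Invariant Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Opper, Çakmak and Winther found that an iteration driven by an orthogonally invariant random matrix reduces, for large systems, to a single-site process with Gaussian noise and memory. The memory kernel is the R-transform of the response function. We give a short, self-contained proof of this result. A Gram–Schmidt procedure splits the space explored by the iteration into two orthogonal parts. The first consists of asymptotically Gaussian vectors. On the second, the quadratic form of any polynomial in the matrix is asymptotically scalar. The definition of the R-transform then places the noise in the first part and gives its covariance. The proof needs no combinatorics, no earlier state evolution theorem and no non-degeneracy assumption. The single step memory algorithm for the TAP equations is treated as a corollary.

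## 1. Introduction

The TAP equations [1] describe the magnetizations of mean field spin glasses. Iterative methods for solving them are hard to analyse, because every step reuses the same random couplings. For Gaussian couplings, Bolthausen [2] and Bayati and Montanari [3] showed that a suitably delayed reaction term leaves a Gaussian local field. Opper, Çakmak and Winther [4] extended this picture to general invariant ensembles. Their main result, obtained by a non-rigorous saddle point calculation, expresses the memory and the noise covariance of a general iteration through the free cumulants of the spectrum.

Three proofs are known to us. Fan [5] conditions on the action of the Haar eigenvector matrix, following [6, 7]. He computes the resulting regressions with a doubly indexed family of "partial moments", and removes a non-degeneracy assumption by a separate argument. Liu and Ma [8] give a more elementary derivation by rewriting the iteration as a long-memory orthogonal message passing algorithm. They import the state evolution of that algorithm from [9], identify the free cumulants through a recursion, and then match their covariance with Fan's. Gorini, Jones, Kunisky and Pesenti [10] treat polynomial nonlinearities by a diagram expansion, which also gives universality. A continuous time version is deduced from [5] in [11].

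In this paper we separate the probability from the dynamics. One lemma, proved by symmetry and without reference to the nonlinearities or the limiting process, splits the span of the iterates into a Gaussian part $Z$ and an isotropic part $E$. What remains is deterministic. After its linear response is removed, a magnetization is asymptotically orthogonal to $Z$, so it lies in $E$. After its memory is removed, a field is then asymptotically orthogonal to $E$, so it lies in $Z$ and is Gaussian. We never compute a conditional law of the matrix or invert a Gram matrix. Degenerate dynamics therefore need no separate treatment.

Several ingredients come from earlier work. Revealing the disorder step by step is Bolthausen's idea [2]. Adaptive orthogonalization for invariant matrices appears in Lu's Householder Dice [12] and in the block Krylov reduction of Chewi et al. [13]. The removal of the linear response comes from [9], and the expression of the fields as matrix polynomials applied to the residuals is due to Liu and Ma [8], whose work is the closest to ours. Our contribution is the argument with the two subspaces, which replaces the state evolution theorem used there, together with the direct computation of the covariance by Lemma 1.

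Section 2 introduces the ensembles and the R-transform. Section 3 states the theorem, Section 4 applies it to the single step memory algorithm, and Section 5 discusses its scope. The main proof is in Appendix A. Appendix B handles zero diagonals and individual sites, and Appendix C extends the result to nonlinearities of polynomial growth.

## 2. Invariant Random Matrix Ensembles

We call a symmetric $N\times N$ matrix *invariant* if
$$
\mathbf J=\mathbf O^\top\boldsymbol\Lambda\mathbf O, \tag{1}
$$
where $\mathbf O$ is Haar orthogonal and independent of the diagonal matrix $\boldsymbol\Lambda$. We always assume that, almost surely, $\|\boldsymbol\Lambda\|_{\rm op}$ stays bounded as $N\to\infty$ and the empirical eigenvalue distribution converges weakly to a non-random law $\mu$. We write $\mu(p)=\int p\,d\mu$.

*Ising couplings* are obtained from an invariant matrix $\tilde{\mathbf J}$ by setting $J_{ij}=\beta\tilde J_{ij}$ for $i\ne j$ and $J_{ii}=0$. In this case $\mu$ denotes the limiting spectrum of $\beta\tilde{\mathbf J}$, shifted to have mean zero.

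### 2.1 The R-transform and Two Generating Functions

The R-transform $R(x)=\sum_{n\ge1}c_nx^{n-1}$, whose coefficients are the free cumulants of $\mu$, is defined for small $x\neq0$ by
$$
\int\frac{d\mu(\lambda)}{R(x)+1/x-\lambda}=x. \tag{2}
$$
Put
$$
k_x(\lambda)=\frac1{1-x(\lambda-R(x))},\qquad \ell_x(\lambda)=(\lambda-R(x))\,k_x(\lambda). \tag{3}
$$
These are power series in $x$ whose coefficients are polynomials in $\lambda$. The coefficients of $k_x$ are the free Appell polynomials [14], which also occur in [8]. We also need
$$
\Delta(x,y)=\frac{R(x)-R(y)}{x-y}=\sum_{j,n\ge0}c_{j+n+2}\,x^jy^n .
$$

**Lemma 1.** *As power series,*
$$
\mu(\ell_x)=0,\qquad \mu(\ell_x\ell_y)=\Delta(x,y)\,\mu(k_xk_y). \tag{4}
$$

*Proof.* For small $x,y$ all series converge uniformly on the support of $\mu$. Equation (2) says that $\mu(k_x)=1$. Since $k_x=1+x\ell_x$, this is the first identity. For the second, integrate
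$$
(R(x)-R(y))\,k_xk_y=k_x\ell_y-\ell_xk_y=\ell_y-\ell_x+(x-y)\,\ell_x\ell_y. \qquad\square
$$

### 2.2 The TAP Equations

For Ising couplings and external fields $\mathbf h$, the TAP equations [15, 4] are
$$
\mathbf m=\tanh\big(\mathbf h+\mathbf J\mathbf m-R(1-q)\,\mathbf m\big),\qquad q=\mathbf m^\top\mathbf m/N. \tag{5}
$$
They motivate the iterations below but play no part in the proofs.

## 3. The Effective Dynamics

Bold lower-case letters denote arrays indexed by the $N$ sites. We write $(\mathbf x^1,\dots,\mathbf x^n)\Rightarrow(x^1,\dots,x^n)$ if the empirical distribution of the $N$ rows converges to the law of the random vector on the right, both weakly and in its second moments. This is convergence in the Wasserstein distance $W_2$.

Each site carries non-random data $w_i\in\mathbb R^d$, and we assume $\mathbf w\Rightarrow w$. The first component of $w_i$ is the field $h_i$. The others may hold, for example, an initial condition. Fix a horizon $T$. For $0\le t<T$ consider
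$$
\mathbf m(t)=f_t\big(\mathbf w,\{\boldsymbol\gamma(s),\mathbf m(s)\}_{s<t}\big),\qquad
\boldsymbol\gamma(t)=\mathbf h+\mathbf J\mathbf m(t), \tag{6}
$$
where the scalar functions $f_t$ act site by site.

The *effective process* of [4] is
$$
m(t)=f_t\big(w,\{\gamma(s),m(s)\}_{s<t}\big),\qquad
\gamma(t)=h+\sum_{s\le t}\hat{\mathcal G}(t,s)\,m(s)+\phi(t). \tag{7}
$$
Here $\phi$ is a centred Gaussian process, independent of $w$, with covariance $\mathcal C_\phi$, and
$$
\hat{\mathcal G}=R(\mathcal G),\qquad
\mathcal C_\phi=\sum_{j,n\ge0}c_{j+n+2}\,\mathcal G^j\,\mathcal C\,(\mathcal G^\top)^n. \tag{8}
$$
The correlation and response matrices are
$$
\mathcal C(t,s)=\mathbb E[m(t)m(s)],\qquad
\mathcal G(t,s)=\mathbb E\,\frac{\partial m(t)}{\partial\phi(s)}. \tag{9}
$$
The expectation includes $w$, and so includes the average over sites. Since $\mathcal G$ is strictly lower triangular, both series in (8) terminate. The diagonal of $\hat{\mathcal G}$ is $c_1$, which vanishes for Ising couplings.

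We use only one property of the response. If the $f_t$ have bounded continuous derivatives, Gaussian integration by parts gives
$$
\mathbb E[r(t)\phi(s)]=0\quad(s<t),\qquad\text{where}\quad r(t)=m(t)-\sum_{\tau<t}\mathcal G(t,\tau)\phi(\tau). \tag{10}
$$
This holds even when $\mathcal C_\phi$ is singular. For functions that are not smooth, we take (10) as the definition of row $t$ of $\mathcal G$. A solution exists by orthogonal projection in $L^2$, and any solution may be used.

The definition is recursive. The law of $\phi(0),\dots,\phi(t-1)$ determines the process up to $m(t)$, and hence $\mathcal G$ and $\mathcal C$ on the times $0,\dots,t$. Then (8) gives $\hat{\mathcal G}$ and $\mathcal C_\phi$ on those times. By triangularity, their earlier entries do not change.

**Theorem.** *Let $\mathbf J$ be an invariant matrix or a matrix of Ising couplings, and let the $f_t$ be continuous with at most linear growth.*

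*(a) The matrix $\mathcal C_\phi$ is positive semidefinite at every step, so the effective process exists. Almost surely,*
$$
\big(\mathbf w,\{\mathbf m(t),\boldsymbol\gamma(t)\}_{t<T}\big)\Rightarrow\big(w,\{m(t),\gamma(t)\}_{t<T}\big). \tag{11}
$$

*(b) Suppose also that the $f_t$ are Lipschitz, and that the data at the fixed sites $1,\dots,n$ converge to points $\omega_1,\dots,\omega_n$ in the support of the law of $w$. Then the trajectories at these sites converge jointly in law to the solutions of (7) with data $\omega_1,\dots,\omega_n$, driven by independent copies of $\phi$.*

Part (b) is the factorization of the averaged generating functional in [4], for sources on any fixed number of sites.

## 4. The Single Step Memory Algorithm

### 4.1 Definition

Assume that $c_1=0<c_2$, and write $R^{-1}(x)=\sum_{n\ge1}a_nx^n$. Assume also that $R$ is given as a continuous function on all of $[0,1]$, so that the algorithm is defined. Put $\chi_t=1-\mathbf m(t)^\top\mathbf m(t)/N$, $b_0=0$, and
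$$
b_t=\frac{\chi_t}{\chi_{t-1}}R(\chi_{t-1}),\qquad \pi_{t,s}=\frac1{\chi_s}\prod_{j=s}^tR(\chi_j). \tag{12}
$$
The algorithm proposed in [4] for solving (5) starts from $\mathbf m(-1)=\mathbf m(0)=0$ and iterates
$$
\mathbf m(t+1)=\tanh\boldsymbol\psi(t),\qquad
\boldsymbol\psi(t)=\sum_{s\le t}a_{t+1-s}\,\pi_{t,s}\big[\mathbf h+\mathbf J\mathbf m(s)-b_s\mathbf m(s-1)\big]. \tag{13}
$$

### 4.2 The Gaussian Field and Its Covariance

**Corollary.** *Almost surely, $(\mathbf h,\{\boldsymbol\psi(t)\}_{t<T})\Rightarrow(h,\{\psi(t)\}_{t<T})$, where*
$$
\psi(t)=\sum_{s\le t}a_{t+1-s}\,\pi_{t,s}\,(h+\phi(s)) \tag{14}
$$
*and (12) is evaluated at $\chi_t=1-\mathcal C(t,t)$. Given $h$, this process is Gaussian with covariance*
$$
\mathcal C_\psi(t,t')=\sum_{s\le t,\;s'\le t'}A_{t+1-s,\,t'+1-s'}\;\pi_{t,s}\,\pi_{t',s'}\;\mathcal C(s,s'), \tag{15}
$$
*where*
$$
A(x,y)=\sum_{j,n\ge1}A_{j,n}\,x^jy^n=\frac{y-x}{1/R^{-1}(x)-1/R^{-1}(y)}.
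$$

*Proof.* First run (13) with the non-random numbers $\chi_t=1-\mathbb E\,m(t)^2>0$, which are determined recursively. The theorem applies to this iteration. Let $\mathcal B$ have entries $\mathcal B(t,t-1)=b_t$ and zeros elsewhere. Products of consecutive $b_t$ telescope, so for $n\ge1$
$$
\mathcal B^n(t+1,s)=\delta_{n,\,t+1-s}\;\chi_{t+1}\,\pi_{t,s}. \tag{16}
$$

We claim that $\mathcal G=R^{-1}(\mathcal B)$. At time $0$ both sides vanish. If the claim holds up to time $t$, then $\hat{\mathcal G}=\mathcal B$ up to that time, and (7) gives (14). Differentiating $m(t+1)=\tanh\psi(t)$ gives
$$
\mathcal G(t+1,s)=\chi_{t+1}\,a_{t+1-s}\,\pi_{t,s}.
$$
By (16), this is the claim at time $t+1$.

It follows that $\chi_{t+1}\chi_{t'+1}\,\mathcal C_\psi(t,t')=(\mathcal G\mathcal C_\phi\mathcal G^\top)(t+1,t'+1)$. With $u=R^{-1}(x)$ and $v=R^{-1}(y)$ we have $uv\,\Delta(u,v)=A(x,y)$. Hence (8) gives
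$$
\mathcal G\mathcal C_\phi\mathcal G^\top=\sum_{j,n\ge1}A_{j,n}\,\mathcal B^j\,\mathcal C\,(\mathcal B^\top)^n,
$$
and (16) turns this into (15).

Finally, compare this run with the one that uses the empirical $\chi_t$. Suppose their magnetizations up to time $t$ differ by $o(\sqrt N)$ in Euclidean norm. Then the coefficients (12) have the same limits. Since $\|\mathbf J\|_{\rm op}$ is bounded, $\boldsymbol\psi(t)$ and $\mathbf m(t+1)$ also differ by $o(\sqrt N)$. Induction completes the proof. $\square$

### 4.3 Examples

For the Sherrington–Kirkpatrick model, $R(x)=\beta^2x$. Then $\boldsymbol\psi(t)=\mathbf h+\mathbf J\mathbf m(t)-\beta^2\chi_t\mathbf m(t-1)$ and $\mathcal C_\psi=\beta^2\mathcal C$. For the random orthogonal model, $R^{-1}(x)=x/(\beta^2-x^2)$ and $A(x,y)=xy/(\beta^2+xy)$. Both agree with [4].

## 5. Discussion and Outlook

The two formulas in (8) come from the two identities in (4). The first identity makes the noise orthogonal to the isotropic subspace, and the second computes its Gram matrix.

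The theorem concerns a fixed number of steps and holds at every temperature. The arguments of [4] about $t\to\infty$, including the de Almeida–Thouless criterion, rest on further assumptions about long-time behaviour, and we make no claim about them. We also keep the bounded spectra of [4]. Unbounded spectra and rectangular matrices are treated in [5], and ensembles that are not invariant in [10]. It would be useful to know whether the decomposition used here also shortens the rectangular theory.

## Appendix A. Derivation of the Effective Dynamics

Here we prove part (a) for invariant $\mathbf J$. Norms, unit vectors and Gram matrices refer to the inner product $\langle\mathbf u,\mathbf v\rangle=\mathbf u^\top\mathbf v/N$. We write $\mathbf u\approx\mathbf v$ if $\|\mathbf u-\mathbf v\|\to0$.

We use three standard properties of $\Rightarrow$ [16, Chapter 6]. It implies convergence of inner products. It is preserved when a continuous map of at most linear growth is applied to each row. It is unaffected by replacing a vector $\mathbf u$ with $\mathbf v\approx\mathbf u$.

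### A.1 The disorder

Let $N>2T$. Apply the Gram–Schmidt procedure to
$$
\mathbf m(0),\ \mathbf J\mathbf m(0),\ \mathbf m(1),\ \mathbf J\mathbf m(1),\ \dots,\ \mathbf J\mathbf m(T-1),
$$
and call the resulting orthonormal vectors $\mathbf e_0,\mathbf z_0,\mathbf e_1,\mathbf z_1,\dots,\mathbf z_{T-1}$. If an input lies in the span of the previous outputs, choose the next output uniformly among the unit vectors orthogonal to that span, using fresh randomness. Put
$$
E=\operatorname{span}\{\mathbf e_t\}_{t<T},\qquad Z=\operatorname{span}\{\mathbf z_t\}_{t<T}.
$$
Every $\mathbf m(t)$ and $\mathbf J\mathbf m(t)$ lies in $E\oplus Z$.

**Lemma 2.** *Almost surely:*

*(i) $(\mathbf w,\mathbf z_0,\dots,\mathbf z_{T-1})\Rightarrow(w,\zeta_0,\dots,\zeta_{T-1})$, where the $\zeta_t$ are standard Gaussians, independent of each other and of $w$;*

*(ii) $\langle\mathbf e_s,p(\mathbf J)\mathbf e_t\rangle\to\delta_{st}\,\mu(p)$ for every polynomial $p$ and all $s,t<T$.*

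*Proof.* Condition on $\boldsymbol\Lambda$. Call an error *negligible* if, for each $\varepsilon>0$, its size exceeds $\varepsilon$ with probability exponentially small in $N$, uniformly for bounded $\|\boldsymbol\Lambda\|_{\rm op}$. By Borel–Cantelli, negligible errors tend to zero almost surely.

*Invariance.* Reveal the Gram–Schmidt inputs one at a time, each with its output. Let $V$ be the span of the outputs revealed so far, and let $\mathbb O_V$ be the group of orthogonal matrices that fix $V$ pointwise. We claim that the conditional law of $\mathbf J$ is always invariant under conjugation by $\mathbb O_V$.

This holds at the start by (1). Revealing $(\mathbf m(t),\mathbf e_t)$ gives no new information about $\mathbf J$, and only shrinks the group. Next we reveal $Y=(\mathbf J\mathbf m(t),\mathbf z_t)$. At this point $\mathbf m(t)\in V$, so conditionally on the past
$$
(\mathbf U\mathbf J\mathbf U^\top,\mathbf UY)\overset{d}{=}(\mathbf J,Y)\qquad\text{for all }\mathbf U\in\mathbb O_V. \tag{A.1}
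$$
Let $\kappa_y$ be a version of the law of $\mathbf J$ given $Y=y$. By (A.1), $B\mapsto\kappa_{\mathbf Uy}(\mathbf UB\mathbf U^\top)$ is another version, and so is its Haar average over $\mathbb O_V$. The average is invariant under every $\mathbf U\in\mathbb O_V$ that fixes $y$. These matrices form exactly the new group, which proves the claim.

*Uniform vectors.* Suppose that, given the past, $\mathbf u$ is uniform on the unit sphere of $V^\perp$. Let $P$ be the projection onto $V$, and let $\boldsymbol\xi$ be a fresh standard Gaussian vector. Then
$$
\mathbf g=P\boldsymbol\xi+\|\boldsymbol\xi-P\boldsymbol\xi\|\,\mathbf u \tag{A.2}
$$
is standard Gaussian given the past. Moreover $\|\mathbf g-\mathbf u\|\le2\|P\boldsymbol\xi\|+\big|\|\boldsymbol\xi\|-1\big|$. This is negligible by chi-square tail bounds, because $\dim V\le2T$.

*Proof of (i).* By (A.1), $\mathbf z_t$ is conditionally uniform on the unit sphere of $V^\perp$. Applying (A.2) at successive times gives independent standard Gaussian vectors $\mathbf g_t\approx\mathbf z_t$. For these, (i) is the law of large numbers. Weak convergence follows from Hoeffding's inequality for a countable convergence-determining family of bounded Lipschitz functions, and second moments converge column by column.

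*Proof of (ii).* It suffices to treat monomials $p$ and $s\le t$. Take $V=\operatorname{span}\{\mathbf e_\tau,\mathbf z_\tau\}_{\tau<t}$. Given the past and $\mathbf e_t$, the law of $\mathbf J$ is invariant under $\mathbb O_V$. Conjugate $\mathbf J$ by an independent Haar element of this group. This shows that, without changing the law of the inner products, we may keep $\mathbf e_0,\dots,\mathbf e_{t-1}$ and replace $\mathbf e_t$ by a uniform unit vector of $V^\perp$ drawn independently of $\mathbf J$. By (A.2), we may then replace it, with negligible error, by a standard Gaussian $\mathbf g$ independent of $\mathbf J$ and the past.

Now condition on $\mathbf J$ as well. For $s<t$, $\langle\mathbf e_s,p(\mathbf J)\mathbf g\rangle$ is a centred Gaussian with variance $O(1/N)$, and so is negligible. The form $\langle\mathbf g,p(\mathbf J)\mathbf g\rangle$ has the law of $N^{-1}\sum_ip(\Lambda_{ii})g_i^2$. By Bernstein's inequality it differs negligibly from $N^{-1}\operatorname{tr}p(\boldsymbol\Lambda)$, which tends to $\mu(p)$. $\square$

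### A.2 The induction over time

Fix a realization for which Lemma 2 holds and $\|\mathbf J\|_{\rm op}$ is bounded. The rest of the proof is deterministic. It is enough to show that every subsequence of $N$ has a further subsequence along which (11) holds, so we pass to subsequences freely.

Let $P_E$ and $P_Z$ be the orthogonal projections onto $E$ and $Z$. If $\mathbf u$ and $\mathbf v$ have bounded norms, with $\mathbf u\approx P_E\mathbf u$ and $\mathbf v\approx P_E\mathbf v$, then Lemma 2(ii) gives
$$
\langle\mathbf u,p(\mathbf J)\mathbf v\rangle=\mu(p)\,\langle\mathbf u,\mathbf v\rangle+o(1). \tag{A.3}
$$

As soon as row $s$ of $\mathcal G$ is defined, put
$$
\boldsymbol\phi(s)=\mathbf J\mathbf m(s)-\sum_{\tau\le s}\hat{\mathcal G}(s,\tau)\mathbf m(\tau),\qquad
\mathbf r(s)=\mathbf m(s)-\sum_{\tau<s}\mathcal G(s,\tau)\boldsymbol\phi(\tau). \tag{A.4}
$$
These vectors lie in $E\oplus Z$ and have bounded norms. We prove the following statement by induction. It is empty for $t=0$.

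> $(H_t)$ On the times $s<t$, the Gram matrix of the $\boldsymbol\phi(s)$ converges to $\mathcal C_\phi$, and $\boldsymbol\phi(s)\approx\sum_jS_{sj}\mathbf z_j$ for some constants $S_{sj}$.

Assume $(H_t)$. Then $\mathcal C_\phi=SS^\top$ on these times, so we may realize the effective noise as $\phi(s)=\sum_jS_{sj}\zeta_j$. By (A.4), each site $i$ obeys the recursion (7) exactly, with inputs $w_i$ and $\phi_i(s)$. Lemma 2(i) therefore gives
$$
\big(\mathbf w,\{\mathbf z_j\},\{\boldsymbol\phi(s),\mathbf m(s),\boldsymbol\gamma(s)\}_{s<t}\big)\Rightarrow
\big(w,\{\zeta_j\},\{\phi(s),m(s),\gamma(s)\}_{s<t}\big). \tag{A.5}
$$
For $t=T$ this proves part (a). For $t<T$, we may append $\mathbf m(t)$ and $\mathbf r(0),\dots,\mathbf r(t)$ to (A.5), since they are continuous functions of its entries with at most linear growth. The matrices $\mathcal G,\mathcal C,\hat{\mathcal G},\mathcal C_\phi$ are now defined on the times $0,\dots,t$. We deduce $(H_{t+1})$ in three steps.

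*Step 1: the residuals lie asymptotically in $E$.* Let $s\le t$. Each $\zeta_j$ is a linear combination of $\phi(0),\dots,\phi(s-1)$ plus a centred Gaussian independent of these variables and of $w$. The second term is independent of $r(s)$, so (10) gives $\mathbb E[r(s)\zeta_j]=0$. Hence $\langle\mathbf r(s),\mathbf z_j\rangle\to0$ for all $j$, that is,
$$
\mathbf r(s)\approx P_E\,\mathbf r(s).
$$

*Step 2: the noise lies asymptotically in $Z$.* Regard $\mathbf m,\boldsymbol\phi,\mathbf r$ as arrays indexed by the sites and the times $0,\dots,t$. The matrix $\mathbf J$ acts on the first index and $\mathcal G$ on the second, so they commute. Equation (A.4) reads
$$
\boldsymbol\phi=(\mathbf J-R(\mathcal G))\,\mathbf m,\qquad
\mathbf r=\big[1-\mathcal G(\mathbf J-R(\mathcal G))\big]\mathbf m.
$$
Since $\mathcal G$ is nilpotent, a finite geometric series inverts the bracket. Let $K(\lambda)$ and $L(\lambda)$ be the matrices of polynomials obtained by setting $x=\mathcal G$ in $k_x(\lambda)$ and $\ell_x(\lambda)$. Then
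$$
\mathbf m(s)=\sum_\tau K_{s\tau}(\mathbf J)\,\mathbf r(\tau),\qquad
\boldsymbol\phi(s)=\sum_\tau L_{s\tau}(\mathbf J)\,\mathbf r(\tau). \tag{A.6}
$$
Lemma 1 gives $\mu(L_{s\tau})=0$. By Step 1 and (A.3), $\langle\mathbf e_j,\boldsymbol\phi(t)\rangle\to0$ for all $j$, so
$$
\boldsymbol\phi(t)\approx P_Z\,\boldsymbol\phi(t).
$$
Along a subsequence, the bounded numbers $\langle\mathbf z_j,\boldsymbol\phi(t)\rangle$ converge to limits $S_{tj}$. Thus $\boldsymbol\phi(t)\approx\sum_jS_{tj}\mathbf z_j$.

*Step 3: the covariance.* Let $\mathcal D(s,\tau)=\mathbb E[r(s)r(\tau)]$, the limiting Gram matrix of $\mathbf r$. By (A.3) and (A.6), the Gram matrices of $\mathbf m$ and $\boldsymbol\phi$ converge to $\mu(K\mathcal DK^\top)$ and $\mu(L\mathcal DL^\top)$. We already know that the first limit is $\mathcal C$. In the second identity of Lemma 1, replace each monomial $x^jy^n$ by $\mathcal G^j\mathcal D(\mathcal G^\top)^n$. This gives
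$$
\mu(L\mathcal DL^\top)=\sum_{j,n\ge0}c_{j+n+2}\,\mathcal G^j\,\mu(K\mathcal DK^\top)\,(\mathcal G^\top)^n=\mathcal C_\phi.
$$
In particular $\mathcal C_\phi$ is positive semidefinite. This proves $(H_{t+1})$ and completes the induction. $\square$

## Appendix B. Zero Diagonals and Individual Sites

### B.1 Part (a) for Ising couplings

Each diagonal entry $\tilde J_{ii}$ equals $\langle\mathbf u,\tilde{\boldsymbol\Lambda}\mathbf u\rangle$ for a uniform unit vector $\mathbf u$. As in the proof of Lemma 2(ii), it differs negligibly from $N^{-1}\operatorname{tr}\tilde{\mathbf J}$. Let $\tilde c_1$ be the limit of this normalized trace. A union bound over $i$ gives, almost surely,
$$
\|\mathbf J-\mathbf J'\|_{\rm op}\to0,\qquad \mathbf J'=\beta(\tilde{\mathbf J}-\tilde c_1\mathbf I).
$$
The matrix $\mathbf J'$ is invariant with limiting spectrum $\mu$, so Appendix A applies to its iterates $\mathbf m',\boldsymbol\gamma'$.

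Suppose that $\mathbf m(s)\approx\mathbf m'(s)$ and $\boldsymbol\gamma(s)\approx\boldsymbol\gamma'(s)$ for $s<t$. The two histories then converge jointly to two identical copies of the effective history. Applying $f_t$ to both gives $\mathbf m(t)\approx\mathbf m'(t)$, and hence $\boldsymbol\gamma(t)\approx\boldsymbol\gamma'(t)$. By induction, (11) holds for $\mathbf J$. $\square$

### B.2 Part (b)

Let $|\cdot|$ be the unnormalized Euclidean norm. By induction in (6), changing $\mathbf w$ to $\mathbf w'$ changes the whole array of trajectories by at most $C|\mathbf w-\mathbf w'|$. The constant depends only on $T$, the Lipschitz constants and $\|\mathbf J\|_{\rm op}$.

Let $B_j$ be the ball of radius $\delta$ about $\omega_j$, with $\delta$ chosen so that the boundaries carry no mass under the law of $w$. Choose $i_j$ uniformly among the sites with data in $B_j$, independently for each $j$ and independently of $\mathbf J$. Each ball contains the data of a positive fraction of the sites. Hence $1,\dots,n,i_1,\dots,i_n$ are distinct with probability tending to one. By (a), the trajectories at $i_1,\dots,i_n$ converge in law to independent effective trajectories, with $w$ conditioned to lie in $B_1,\dots,B_n$ respectively.

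Now exchange the data at $j$ and $i_j$ for every $j$. The law of $\mathbf J$ is invariant under permutations of the sites. So the trajectories at $1,\dots,n$ after the exchange have the law of those at $i_1,\dots,i_n$ before it. The exchange moves the trajectories by at most $C\sqrt{2n}\,(\delta+o(1))$. Let $N\to\infty$ and then $\delta\to0$. Since the solution of (7) is continuous in $w$, this proves (b). $\square$

## Appendix C. Nonlinearities of Polynomial Growth

The same argument covers faster growth under a non-degeneracy condition of the kind used in [5].

**Proposition.** *Let $\mathbf J$ be invariant, let the $f_t$ be continuous with polynomial growth, and let all empirical moments of $\mathbf w$ converge to the finite moments of $w$. If $\mathcal D=\mathbb E[rr^\top]$ is nonsingular at every step, then part (a) holds, with convergence of all moments.*

*Proof.* Repeat Appendix A, reading $\Rightarrow$ with all moments and $\approx$ in all the norms $\|\mathbf v\|_p=(N^{-1}\sum_i|v_i|^p)^{1/p}$, $2\le p<\infty$. This convergence is preserved by continuous maps of polynomial growth. Two points need checking.

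In (A.2), $\|P\boldsymbol\xi\|_p\le N^{-1/p}|P\boldsymbol\xi|$, and $|P\boldsymbol\xi|^2$ is chi-square with at most $2T$ degrees of freedom. Hence $\|\mathbf z_t-\mathbf g_t\|_p\to0$ almost surely, and Lemma 2(i) holds with all moments.

In Step 2 we obtain $\|P_E\boldsymbol\phi(t)\|_2\to0$, and we need the same for every $p$. The vectors $P_E\mathbf r(s)=\mathbf r(s)-P_Z\mathbf r(s)$, $s\le t$, are bounded in every $p$-norm. Their Gram matrix converges to the nonsingular matrix $\mathcal D$, so for large $N$ they form a basis of $\operatorname{span}\{\mathbf e_0,\dots,\mathbf e_t\}$. The vector $P_E\boldsymbol\phi(t)$ lies in this space, and its coefficients in this basis tend to zero. Therefore $\|P_E\boldsymbol\phi(t)\|_p\to0$. $\square$
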